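# Independent Objectives Need Not Help in Generalized Linear Bandits with Bi-Lipschitz Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the Pareto regret of multi-objective generalized linear bandits can be reduced when the $m$ objectives have independent noise. With linear links, averaging the objectives divides the leading term by $\sqrt m$. We show that this gain can vanish if the links, although known, are only required to have slopes in $[\kappa,L]$. Consider bounded rewards and $K\ge d$ arms with $d$-dimensional contexts. Suppose that $L/\kappa$ is bounded away from $1$, that $d$ exceeds a polylogarithm of $mK$, and that the horizon $T$ is large. We prove that the minimax Pareto regret is $\min\{(L/\kappa)\sqrt{dT},\sqrt{KT/m}\}$ up to factors polylogarithmic in $mKT$. A learner can therefore profit from the contexts or from the number of objectives, but the two gains do not multiply. The hard instances have binary rewards, a non-canonical staircase link, and one arm that is best in every objective.

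## 1 Introduction

In multi-objective bandits, each pull returns a vector of $m$ rewards, and the learner pays for the distance between the pulled arm and the Pareto front [Drugan and Nowé, 2013]. Lu et al. [2019] introduced multi-objective generalized linear bandits (MOGLB), in which an arm $x\in\mathbb R^d$ satisfies
$$\mathbb E[y^i\mid x]=\mu_i(\theta_i^\top x),\qquad i=1,\dots,m,$$
for known links with $\kappa\le\mu_i'\le L$. Their algorithm, MOGLB-UCB, has Pareto regret $\tilde O((L/\kappa)d\sqrt T)$. Its order in $d$ and $T$ is optimal for one objective, and hence for $m$ identical copies of one noisy reward.

When the objectives have independent noise, one expects to do much better. The Pareto gap of an arm is at most its gap in the average objective, and the average has variance $O(1/m)$. For linear links, the average is again a linear bandit. With $K$ arms, phased elimination [Lattimore and Szepesvári, 2020, Chapter 22] then has Pareto regret $\tilde O(\sqrt{dT/m}+d^2)$. Moreover, Lu et al. observed that increasing links do not change the Pareto order, so it suffices to compare the linear scores $\theta_i^\top x$. This suggests that their bound should improve by $\sqrt m$ as well.

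We prove that under their slope assumption it cannot improve by any power of $m$. Let $L/\kappa$ be bounded away from $1$, let $\mathrm{polylog}(mK)\le d\le K$, and let $T$ be large. We show that the minimax Pareto regret is
$$\tilde\Theta\Big(\min\Big\{\frac L\kappa\sqrt{dT},\ \sqrt{\frac{KT}m}\Big\}\Big).$$
The first term can be attained by discarding all objectives but one, and the second by discarding the contexts. For $K=md$, the rate is $\sqrt{dT}$ when $L=1.01\kappa$, whereas it is at most $\sqrt{dT/m}$ when $L=\kappa$.

Our main contribution is the lower bound. We hide the best arm in the residues of integer coefficients. Averaging over objectives reveals only low-order moments of these coefficients, and those moments do not depend on the residues. A staircase link makes the rewards exactly linear on all arms except one. On that arm the residues accumulate and raise every objective. To the best of our knowledge, this is the first lower bound for MOGLB with independent noise that does not decay polynomially in $m$. We complement it with an algorithm that shows it is tight up to logarithmic factors.

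## 2 Related Work

We discuss generalized linear bandits, multi-objective bandits, and the sources of our techniques.

### 2.1 Generalized Linear Bandits

Filippi et al. [2010] obtained $\tilde O(d\sqrt T)$ regret under slope bounds alone. This order is optimal for large arm sets already in the linear case [Dani et al., 2008]. For finitely many arms with stochastic contexts, Li et al. [2017] obtained $\tilde O(\sqrt{dT})$ by also bounding the second derivative of the link. Zheng et al. [2026] gave upper bounds for non-differentiable links. These works treat a single objective.

### 2.2 Multi-Objective Bandits

Xu and Klabjan [2023] and Guan and Xu [2026] related Pareto regret to the regret of individual objectives. The lower bound of Guan and Xu duplicates a scalar reward. With independent copies, such a reduction divides the noise variance by $m$, so it loses a factor $\sqrt m$ in the minimax rate. Xue et al. [2026] studied when additional objectives make identification easier. Elimination rules for identifying the Pareto front appear in Auer et al. [2016] and, for linear models, in Kone et al. [2025].

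### 2.3 Moment Matching and Debiasing

The failure of averaging over many nuisance parameters goes back to Neyman and Scott [1948]. Priors with matching moments are the standard tool for lower bounds on non-smooth functionals [Lepski et al., 1999; Cai and Low, 2011]. The fact that sums of uniform variables conceal a residue is known from dithered quantization [Gray and Stockham, 1993]. Our arms form a polynomial design [Nisan and Wigderson, 1994]. Hiding one good arm behind a steep part of the link is also a familiar device [Dong et al., 2019]. The new step is to make an arm dominate in all objectives while the other arms reveal almost nothing about it.

The algorithm combines multilevel Monte Carlo [Giles, 2008; Blanchet and Glynn, 2015] with robust estimation from a randomly sampled design [Camilleri et al., 2021].

## 3 MOGLB with Independent Objectives

After fixing the notation and the model, we present the hard instances, the algorithm, and the guarantees.

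### 3.1 Notation

Superscripts index components, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. A *sign* is a random variable with values in $\{-1,1\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2mKT)$.

### 3.2 Learning Model

**Problem Formulation.** The learner knows an arm set $\mathcal X\subset\mathbb R^d$ with at most $K$ arms, the links $\mu_1,\dots,\mu_m$, and the horizon $T$. In round $t$ it pulls $x_t\in\mathcal X$ and observes a fresh sample $y_t\in\mathbb R^m$ from that arm. Arm $x$ has mean vector $\mu_x$, where $\mu_x^i=\mu_i(\theta_i^\top x)$ and the $\theta_i$ are unknown.

**Assumption 1.** $\|\theta_i\|\le D$ for all $i$, and $\|x\|\le1$ for all $x\in\mathcal X$.

**Assumption 2.** Each $\mu_i$ is $L$-Lipschitz on $[-D,D]$, and on $(-D,D)$ it has a continuous derivative that is at least $\kappa>0$.

**Assumption 3.** All rewards lie in $[-1,1]$.

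**Assumption 4.** Given the arm, the $m$ components of the reward are independent.

Assumptions 1–3 are those of Lu et al. [2019], with the reward bound normalized to $1$. Assumption 4 is additional, and imposing it strengthens a lower bound.

As in Filippi et al. [2010], we specify only the mean of a reward. Lu et al. also write down a canonical exponential family, but their analysis uses only the mean, and their examples include the non-canonical probit model. Our hard instances are likewise non-canonical binary models.

**Performance Metric.** An arm dominates another if its mean is at least as large in every objective and larger in some objective. The undominated arms form the Pareto front $\mathcal O^*$. The Pareto gap and the Pareto regret are
$$\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}(\mu_{x'}^i-\mu_x^i),\qquad PR(T)=\sum_{t=1}^T\Delta x_t .$$
The maximum is attained at an arm of $\mathcal O^*$. The minimax Pareto regret under Assumptions 1–4 is
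$$PR^*(T)=\sup_{\mathcal X,\ \mu_1,\dots,\mu_m}\ \inf_{\text{learner}}\ \sup_{\theta_1,\dots,\theta_m,\ \text{reward laws}}\mathbb E[PR(T)].$$

### 3.3 Hard Instances

Let $L>\kappa$, and set
$$\alpha=1-\frac\kappa L,\quad \lambda=\frac\alpha5,\quad \ell=\lceil\log_2(32mK)\rceil,\quad M=4\ell+1,\quad w=\Big\lceil\frac{20000\,\ell^4}{\alpha^2}\Big\rceil .$$
The construction requires
$$4w^2\le d\le K.\tag{1}$$
In particular, $K\ge d\ge32$, $\ell\ge10$ and $w\ge20\ell$.

**Arms.** By Bertrand's postulate there is a prime $q$ with $d/(4w)<q\le d/(2w)$. Then $q>w$. Let $K'=q\lfloor K/q\rfloor\ge K/2$.

Choose $K'/q$ distinct polynomials over $\mathbb F_q$ with degree at most $\ell$ and zero constant term. This is possible since $q^\ell\ge K$. Adding all constants to them gives a set $\mathcal A$ of $K'$ polynomials.

Call the elements of $[w]\times\mathbb F_q$ *cells*. For $a\in\mathcal A$, let $S_a=\{(l,a(l)):l\in[w]\}$. Two distinct sets $S_a$ share at most $\ell$ cells, and every cell belongs to exactly $K'/q$ of them. We identify the cells with $wq\le d/2$ coordinates of $\mathbb R^d$, and take the unit vectors $x_a=\mathbf 1_{S_a}/\sqrt w$ as arms.

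**Link.** Let $h(0)=0$, and let $h'$ be the continuous $M$-periodic function that equals $1$ on $[0,M/4]$, equals $-1$ on $[M/2,3M/4]$, and is linear on the other two quarters. Then $h$ is $M$-periodic, $|h'|\le1$, and $h(y)=y$ on $[0,\ell]$. The *staircase* $\varphi$ is the inverse of $y\mapsto y+\lambda h(y)$.

Let $\rho$ be a continuously differentiable function with $0\le\rho'\le(L-\kappa)/2$ such that
$$\rho(s)=0\ \text{ for }s\le\frac{\lambda w}4,\qquad \rho(s)=\frac{(L-\kappa)\lambda w}6\ \text{ for }s\ge\frac{3\lambda w}4 .$$
A rescaling of $3s^2-2s^3$ provides the middle part. Define
$$\Lambda(s)=\kappa(1+\lambda)\varphi(s)+\rho(s).$$
Then $\Lambda(0)=0$. The first summand has slope between $\kappa$ and $\kappa\frac{1+\lambda}{1-\lambda}\le\kappa+\frac{\kappa\alpha}2\le\kappa+\frac{L-\kappa}2$. Hence $\kappa\le\Lambda'\le L$.

Given a gap $\epsilon>0$ and an offset $b\in[-1/4,1/4]$, all objectives use the link
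$$\mu(u)=b+\sigma\Lambda(u/\sigma),\qquad \sigma=\frac{6\epsilon}{L\lambda w}.$$
It satisfies Assumption 2. We write $\eta=\sigma\kappa(1+\lambda)$.

**Coefficients.** A *table* $z$ assigns an integer $z_i^v\in[-2\ell^2,2\ell^2]$ to each objective $i$ and cell $v$. Put $Z_i(a)=\sum_{v\in S_a}z_i^v$. A table is *good for* $a^*\in\mathcal A$ if
$$z_i^v\equiv\mathbf 1\{v\in S_{a^*}\}\pmod M\quad\text{and}\quad |Z_i(a)|\le\lambda w/5\qquad\text{for all }i,v,a.$$
For such a pair, set
$$\theta_i^v=\sigma\sqrt w\,\big(z_i^v+\lambda\mathbf 1\{v\in S_{a^*}\}\big),$$
with zeros in the unused coordinates. Thus
$$\theta_i^\top x_a=\sigma s_i(a),\qquad s_i(a)=Z_i(a)+\lambda|S_a\cap S_{a^*}| .$$
In the instance $\mathcal I(a^*,z)$, the rewards are independent signs with means $b+\sigma\Lambda(s_i(a))$. Neither the arm set nor the link depends on $(a^*,z)$.

### 3.4 Algorithm

Define
$$F(t)=\min\Big\{t,\ \frac L\kappa\sqrt{dt}\Big\},\qquad Q=\min\Big\{F(T),\ F(K)+\sqrt{KT/m}\Big\}.$$

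Let $f_i(y)$ be $\mu_i^{-1}$ applied to the projection of $y$ onto $[\mu_i(-D),\mu_i(D)]$. This function is $1/\kappa$-Lipschitz. The algorithm estimates the shifted scores
$$g_i(x)=f_i(\mu_x^i)-f_i(0)=\theta_i^\top x-f_i(0),$$
which are linear in $\tilde x=(x,1)$.

In phase $J$, the algorithm has an active set $\mathcal O_J$. By the theorem of Kiefer and Wolfowitz [1960], there is a distribution $\pi$ on $\mathcal O_J$ with two properties. The range of $V=\mathbb E_\pi[\tilde x\tilde x^\top]$ contains $\tilde x$ for every active arm $x$, and each such arm satisfies $\tilde x^\top V^+\tilde x\le d+1$, where $V^+$ is the pseudoinverse. With $\Gamma(x,x')=\tilde x^\top V^+\tilde x'$, it follows that
$$\mathbb E_{x'\sim\pi}[\Gamma(x,x')g_i(x')]=g_i(x),\qquad \mathbb E_{x'\sim\pi}[\Gamma(x,x')^2]\le d+1.\tag{2}$$

A *batch* consists of levels $j=0,\dots,J$. At level $j$, we draw $2^{J-j}$ arms $x_{j,r}$ independently from $\pi$ and pull each of them $2^j$ times. For one draw, let $\bar y_k$ be the average of its first $2^k$ reward vectors, with $\bar y_{-1}=0$. Put $\xi_{j,r}^i=f_i(\bar y_j^i)-f_i(\bar y_{j-1}^i)$. The batch takes $(J+1)2^J$ rounds and estimates $g_i(x)$ by
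$$\sum_{j=0}^J2^{j-J}\sum_{r=1}^{2^{J-j}}\Gamma(x,x_{j,r})\,\xi_{j,r}^i.\tag{3}$$

Let $B$ be the smallest odd integer that is at least $8\ln(mKT^2)$, and let $\delta_J=\frac2\kappa\sqrt{(J+2)(d+1)2^{-J}}$.

**Algorithm 1** (stopped after $T$ rounds)

1. Set $\mathcal O_0=\mathcal X$.
2. For $J=0,1,\dots$:
   - Run $B$ batches, and let $\hat g_i(x)$ be the median of their estimates (3).
   - Form $\mathcal O_{J+1}$ by removing every $x$ for which some $x'\in\mathcal O_J$ has $\hat g_i(x')>\hat g_i(x)+2\delta_J$ for all $i$.
3. If $Q<F(T)$, interrupt Step 2 after round $K$. Keep the arms that were active in that round, and pull each of them once. From then on, pull the kept arm that maximizes its empirical reward plus $r(N)=\sqrt{2\ln(2KT^2)/(mN)}$. Here $N$ counts the arm's pulls in Step 3, and the empirical reward is averaged over these pulls and all objectives.

### 3.5 Theoretical Guarantees

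We begin with the main result. Let $T_0=\max\{d,\ d^2/(\kappa D)^2\}$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $L>\kappa$, condition (1) holds, and $T\ge T_0$, then*
$$PR^*(T)\ge\frac{c\,\alpha^3}{\ell^6}\min\Big\{T,\ \frac L\kappa\sqrt{dT},\ \sqrt{\frac{KT}m}\Big\}.\tag{4}$$
*If also $K\ge T_0$, then $PR^*(T)\ge c\,\alpha^3\ell^{-6}Q$. Both bounds hold on instances with binary rewards, a common link, and one arm that is strictly best in every objective.*

The link of Section 3.3 depends on the horizon. This dependence can be removed by placing shrinking copies of the staircase near an endpoint of $[-D,D]$.

**Corollary 1.** *Fix $m,K,d,D$ and $L>\kappa$ satisfying (1). There is a single link satisfying Assumption 2 for which (4) holds, with $c/4$ in place of $c$, for all sufficiently large $T$. The arm set may depend on $T$.*

Next, we show that the lower bound is tight.

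**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 satisfies $\mathbb E[PR(T)]=O(Q\log^{3/2}(2mKT))$.*

If $T\ge mK$, then $F(K)\le K\le\sqrt{KT/m}\le T$. The two theorems therefore give the following.

**Corollary 2.** *Suppose that $L/\kappa$ is bounded away from $1$, condition (1) holds, and $T\ge T_0$. If $K\ge T_0$, then $PR^*(T)=\tilde\Theta(Q)$. If $T\ge mK$, then*
$$PR^*(T)=\tilde\Theta\big(\min\{(L/\kappa)\sqrt{dT},\ \sqrt{KT/m}\}\big).$$

**Remark.** For fixed $L>\kappa$ and large $m$, the choice $d=\lceil\ln^9m\rceil$, $K=md$ satisfies (1). The lower bound is then $\sqrt T/\mathrm{polylog}(m)$, while MOGLB-UCB guarantees $\sqrt T\,\mathrm{polylog}(mT)$. Hence no learner achieves $\tilde O(\mathrm{poly}(d)\sqrt T/m^p)$ for any $p>0$.

The obstruction is not a conflict about which arm is best. In the hard instances, every other arm loses at least $\epsilon$ in each objective. The lower bound thus also applies to the regret of any single objective and of any convex combination of objectives.

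## 4 Analysis

We prove the lower bounds first and the upper bound last.

### 4.1 Proof of Theorem 1

The first lemma shows that a hard instance is linear away from its best arm.

**Lemma 1.** *Let $z$ be good for $a^*$, and let $\epsilon\le1/32$. In $\mathcal I(a^*,z)$, the following hold for every objective $i$.*

1. *Each arm $a\ne a^*$ has mean $b+\eta Z_i(a)$.*
2. *The mean of $a^*$ exceeds that of every other arm by at least $\epsilon$.*
3. *All means and all numbers $b+\eta Z_i(a)$ lie in $[-1/2,1/2]$. The mean of $a^*$ is within $9\epsilon$ of $b+\eta Z_i(a^*)$.*

*Proof.* Let $a\ne a^*$ and $j=|S_a\cap S_{a^*}|\le\ell$. Since $Z_i(a)\equiv j\pmod M$, we have $h(Z_i(a))=j$. Therefore $s_i(a)=Z_i(a)+\lambda h(Z_i(a))$, which means that $\varphi(s_i(a))=Z_i(a)$. Also,
$$s_i(a)\le\lambda w/5+\lambda\ell\le\lambda w/4,$$
so $\rho(s_i(a))=0$. This proves part 1.

For the best arm, $s_i(a^*)\ge4\lambda w/5\ge3\lambda w/4$. Its advantage is thus at least
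$$\sigma\Big[\Lambda\Big(\frac{3\lambda w}4\Big)-\Lambda\Big(\frac{\lambda w}4\Big)\Big]\ge\sigma\Big[\frac{\kappa\lambda w}2+\frac{(L-\kappa)\lambda w}6\Big]\ge\frac{\sigma L\lambda w}6=\epsilon .$$

Finally, for every arm, $|\sigma\Lambda(s_i(a))|\le\sigma L\cdot6\lambda w/5=7.2\epsilon$ and $|\eta Z_i(a)|\le1.2\,\sigma L\lambda w/5=1.44\epsilon$. Together with $|b|\le1/4$, these give part 3. $\square$

We next construct random integers whose residues are hard to detect. Let $U_1,\dots,U_\ell$ be independent and uniform on $\{-2\ell,\dots,2\ell\}$, which is a complete residue system modulo $M$. Let $W=\sum_kU_k$. For $j\in\{0,1\}$, let $\nu_j$ be the law of $W$ given $W\equiv j\pmod M$.

**Lemma 2.** *Let $\beta>0$ and $\gamma=2\ell^2\beta$, with $\gamma\le1$ and $n\gamma^2\le1$. Draw $\zeta\sim\nu_j$, and then draw $n$ independent signs of mean $\beta\zeta$. The laws of these signs for $j=0$ and $j=1$ have total variation distance at most $2^{-\ell}$.*

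*Proof.* The residue of $W$ is uniform, so
$$\mathbb E_{\nu_j}[\zeta^p]=\sum_{\omega\in\mathbb C:\ \omega^M=1}\omega^{-j}\,\mathbb E[W^p\omega^W].$$
If $p<\ell$, each monomial in the expansion of $W^p$ omits some $U_k$. Since $\mathbb E[\omega^{U_k}]=0$ for $\omega\ne1$, only $\omega=1$ contributes. Hence $\nu_0$ and $\nu_1$ have the same moments of every order below $\ell$.

With respect to the uniform measure on $\{-1,1\}^n$, the signs have density
$$p_j(y)=\mathbb E_{\nu_j}\prod_{t=1}^n(1+\beta\zeta y_t)=\sum_{I\subseteq[n]}\mathbb E_{\nu_j}\big[(\beta\zeta)^{|I|}\big]\prod_{t\in I}y_t .$$
As $|\beta\zeta|\le\gamma$, Parseval's identity gives
$$\|p_0-p_1\|_2^2\le4\sum_{k\ge\ell}\binom nk\gamma^{2k}\le4\sum_{k\ge\ell}\frac1{k!}\le\frac8{\ell!}.$$
The total variation distance is at most $\frac12\|p_0-p_1\|_2\le\sqrt{2/\ell!}$. This is at most $2^{-\ell}$ for $\ell\ge10$. $\square$

Let $\Pi_0$ be the law of a table with independent entries from $\nu_0$. Let $\Pi_{a^*}$ be the same law, except that the entries $z_i^v$ with $v\in S_{a^*}$ are drawn from $\nu_1$.

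**Lemma 3.** *A table drawn from $\Pi_{a^*}$ is good for $a^*$ with probability at least $7/8$.*

*Proof.* The congruences hold by construction. Conditionally on the residue of $W$, any $\ell-1$ of the $U_k$ remain independent and uniform, because exactly one value of the remaining variable produces that residue.

In each entry of the table, separate the first $\ell-1$ summands from the last. This writes $Z_i(a)$ as a sum of two terms. Each term is a sum of at most $w\ell$ independent centered variables bounded by $2\ell$. Applying Hoeffding's inequality to each term gives
$$\Pr\big(|Z_i(a)|>\lambda w/5\big)\le4\exp\Big(-\frac{(\lambda w/10)^2}{8w\ell^3}\Big)=4\exp\Big(-\frac{\alpha^2w}{20000\,\ell^3}\Big)\le4e^{-\ell}.$$
A union bound completes the proof, since $4mKe^{-\ell}\le1/8$. $\square$

We now turn to an adaptive learner. To find the best arm, it must either pull that arm often or sample one of its cells heavily. It cannot do so for most candidates.

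**Lemma 4.** *Let $H\ge T_0/64$ be an integer, let $n_1=\lfloor8H/K'\rfloor$, and suppose that*
$$\epsilon\le\frac1{32},\qquad \epsilon\le\frac{\alpha L}{864\,\kappa w\ell^2}\sqrt{\frac dH},\qquad 3456\,mn_1\epsilon^2\le1.\tag{5}$$
*For every learner, there are an arm $a^*$ and a table $z$ good for $a^*$ such that $\mathcal I(a^*,z)$ satisfies Assumptions 1–4 and $\mathbb E[PR(H)]\ge3\epsilon H/16$.*

*Proof.* Put $\beta=2w\eta$, $\gamma=2\ell^2\beta$, and $n=\lfloor8Hw/q\rfloor\le32Hw^2/d$. By (5),
$$\gamma=4\ell^2w\sigma\kappa(1+\lambda)\le\frac{144\,\ell^2\kappa\epsilon}{\alpha L}\le\frac1{6w}\sqrt{\frac dH}.$$
Thus $n\gamma^2\le1$, and $H\ge d/64$ gives $\gamma\le1$. The coefficients satisfy
$$\|\theta_i\|\le3\ell^2\sigma\sqrt{wd}\le\frac{\gamma\sqrt d}\kappa\le\frac d{6w\kappa\sqrt H}\le D.\tag{6}$$
Together with Lemma 1, this verifies Assumptions 1–4 for every good table.

*Step 1: an auxiliary linear bandit.* For any table $z$, let $\mathcal L(z)$ be the bandit whose rewards are independent signs with means $b+\eta Z_i(a)$. We generate it as follows.

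Each pair $(i,v)$ has a tape of independent signs with mean $\beta z_i^v$. When arm $a$ is pulled, objective $i$ reads the next entry of each tape $(i,v)$ with $v\in S_a$. With probability $1/2$, it reports one of these $w$ entries, chosen uniformly. Otherwise, it reports a fresh sign of mean $2b$. All these choices are independent.

Given $z$ and the past, the reported rewards are independent and have the required means $b+\beta Z_i(a)/(2w)$. Let $\mathbb P_0$ and $\mathbb P_a$ denote the laws of the interaction with $\mathcal L(z)$ when $z\sim\Pi_0$ and $z\sim\Pi_a$, respectively.

*Step 2: choosing the best arm.* Let $N_a$ count the pulls of arm $a$ in the first $H$ rounds, and let $N_v=\sum_{a:\,v\in S_a}N_a$. Define
$$E_a=\{N_a\le n_1\text{ and }N_v\le n\text{ for all }v\in S_a\}.$$
Since $\sum_aN_a=H$, at most $K'/8$ arms have $N_a>n_1$. Since $\sum_vN_v=wH$, at most $q/8$ cells have $N_v>n$. These cells belong to at most $K'/8$ arms in total. So on every run, $E_a$ holds for at least three quarters of the arms. We may therefore fix $a^*$ with $\mathbb P_0(E_{a^*})\ge3/4$.

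*Step 3: changing the residues.* The event $E_{a^*}$ can be decided without reading past entry $n$ of any tape $(i,v)$ with $v\in S_{a^*}$. Indeed, it has already failed when the learner selects an arm that requires entry $n+1$.

Under both $\mathbb P_0$ and $\mathbb P_{a^*}$, different tapes are independent. Only these $mw$ tapes have different laws. Lemma 2 gives
$$\mathbb P_{a^*}(E_{a^*})\ge\frac34-mw2^{-\ell}\ge\frac58 .$$
By Lemma 3, with $\mathbb P_{a^*}$-probability at least $1/2$, the table is good and $N_{a^*}\le n_1$. Hence there is a fixed good table $z$ for which $\Pr(N_{a^*}\le n_1)\ge1/2$ in $\mathcal L(z)$.

*Step 4: raising the best arm.* By Lemma 1, $\mathcal L(z)$ and $\mathcal I(a^*,z)$ differ only at $a^*$. Two signs with means $u,u'\in[-1/2,1/2]$ have KL divergence at most $(u-u')^2/(1-u'^2)$. For each objective of $a^*$, this is at most $108\epsilon^2$.

The event $N_{a^*}\le n_1$ is determined by the first $n_1$ reward vectors of $a^*$, the rewards of the other arms, and the learner's randomness. By Pinsker's inequality and (5), its probabilities in the two bandits differ by at most $\sqrt{54mn_1\epsilon^2}\le1/8$. So it has probability at least $3/8$ in $\mathcal I(a^*,z)$.

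Finally, $n_1\le16H/K\le H/2$, and every arm other than $a^*$ has Pareto gap at least $\epsilon$. Hence $\mathbb E[PR(H)]\ge\frac38\cdot\frac{\epsilon H}2$. $\square$

We can now prove Theorem 1. Apply Lemma 4 with $b=0$, $H=T$, and
$$\epsilon=\min\Big\{\frac1{32},\ \frac{\alpha L}{864\,\kappa w\ell^2}\sqrt{\frac dH},\ \frac1{240}\sqrt{\frac K{mH}}\Big\}.\tag{7}$$
Condition (5) holds because $n_1\le16H/K$. Since $w\le40000\,\ell^4/\alpha^2$, we obtain (4).

If $K\ge T_0$, apply the lemma also with $H=\lfloor\min\{K,T\}/32\rfloor\ge\min\{K,T\}/64$. Now $n_1=0$, so the last term of (7) can be dropped. As $PR(T)\ge PR(H)$, this yields a lower bound of order $\alpha^3\ell^{-6}F(\min\{K,T\})$. The second claim follows from the better of the two bounds, because
$$Q\le F(\min\{K,T\})+\min\{F(T),\sqrt{KT/m}\}.\qquad\square$$

### 4.2 Proof of Corollary 1

The function $\Lambda$ does not depend on $T$. Let
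$$\tau_k=2^{-k},\qquad\sigma_k=4^{-k},\qquad u_k=D(1-\tau_k).$$
For all $k$ beyond some $k_0$, the intervals $I_k=[u_k-w\sigma_k,\,u_k+w\sigma_k]$ are disjoint and lie in $(-D,D)$.

Set $\mu'(u)=\Lambda'((u-u_k)/\sigma_k)$ on these intervals. Interpolate $\mu'$ linearly between consecutive intervals, and extend it as a constant to the left of the first. Normalize $\mu(D)=0$. The intervals accumulate only at $D$, so $\mu$ satisfies Assumption 2. Moreover,
$$\mu(u_k+\sigma_ks)=b_k+\sigma_k\Lambda(s)\quad\text{for }|s|\le w,\qquad\text{where }b_k=\mu(u_k)\to0 .$$

Given a large $T$, let $\sigma$ correspond to (7) with $H=T$, and choose $k$ with $\sigma/4<\sigma_k\le\sigma$. Use the construction with scale $\sigma_k$ and offset $b_k$. Condition (5) still holds, and $\epsilon$ decreases by a factor of at most $4$. Using one of the spare coordinates, replace the arms and coefficients by
$$\big(\sqrt{\tau_k}\,x_a,\ \sqrt{1-\tau_k}\big)\qquad\text{and}\qquad\big(\theta_i/\sqrt{\tau_k},\ D\sqrt{1-\tau_k}\big).$$

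The new arms have unit norm. The first inequality of (6) gives $\|\theta_i\|=O(4^{-k})$, so $\|\theta_i\|\le D\tau_k$ for large $T$. Hence the new coefficients have norm at most $D$.

The new inner products are $u_k+\sigma_ks_i(a)$, and $|s_i(a)|\le w$ for a good table. The reward laws are therefore exactly those of Lemma 4 with offset $b_k\in[-1/4,1/4]$, and its regret bound applies. $\square$

### 4.3 Proof of Theorem 2

We first bound the estimation error.

**Lemma 5.** *With probability at least $1-1/T$, we have $|\hat g_i(x)-g_i(x)|\le\delta_J$ for every completed phase $J$, every $x\in\mathcal O_J$, and every $i\in[m]$.*

*Proof.* Condition on the history before phase $J$, and imagine the phase run to completion. For $j\ge1$, the difference $\bar y_j^i-\bar y_{j-1}^i$ is half the difference of two independent averages of $2^{j-1}$ rewards. Its second moment is therefore at most $2^{-j}$. The same bound holds for $j=0$. It follows that
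$$\mathbb E\big[(\xi_{j,r}^i)^2\mid x_{j,r}\big]\le2^{-j}/\kappa^2 .$$
By independence of the draws and (2), the variance of (3) is at most $(J+1)(d+1)2^{-J}/\kappa^2$.

The expectations of the levels telescope, so the mean of (3) is
$$\mathbb E_{x'\sim\pi}\big[\Gamma(x,x')\big(g_i(x')+e_i(x')\big)\big],\qquad e_i(x')=\mathbb E[f_i(\bar y_J^i)\mid x']-f_i(\mu_{x'}^i).$$
Since $f_i$ is $1/\kappa$-Lipschitz, $|e_i(x')|\le2^{-J/2}/\kappa$. By (2) and the Cauchy–Schwarz inequality, the squared bias is at most $(d+1)2^{-J}/\kappa^2$.

The mean squared error of a batch is thus at most $\delta_J^2/4$. A batch therefore errs by more than $\delta_J$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le1/(mKT^2)$. A union bound over objectives, arms, and at most $T$ phases completes the proof. $\square$

Assume the event of Lemma 5. A removed arm is then dominated, so $\mathcal O^*$ always remains active. If $x\in\mathcal O_{J+1}$ and $x'\in\mathcal O^*$, some objective satisfies $g_i(x')-g_i(x)\le4\delta_J$. Hence $\Delta x\le4L\delta_J$. This also holds for $J=-1$, since all gaps are at most $2$.

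If round $t$ belongs to phase $J$, then $2^J\le t\le2B(J+1)2^J$. Consequently, every arm active in that round satisfies
$$\Delta x\le\min\{2,\,4L\delta_{J-1}\}\le C_T\frac{F(t)}t,\qquad C_T=16\sqrt{2B}\log_2(2T).\tag{8}$$
Summing (8), the first $\tau$ rounds of Step 2 cost at most $2C_TF(\tau)$. This settles the case $Q=F(T)$.

Otherwise, $K<T$ and Step 3 is executed. Step 2 costs at most $2C_TF(K)$. By (8) with $t=K$, pulling each kept arm once costs at most $C_TF(K)$.

Write $\bar\mu_x=\frac1m\sum_i\mu_x^i$. By Assumption 4 and Hoeffding's inequality, with probability at least $1-1/T$, every empirical reward in Step 3 is within $r(N)$ of the corresponding $\bar\mu_x$. A maximizer of $\bar\mu$ over $\mathcal X$ is Pareto optimal, so it was kept. Each subsequent pull, of an arm $x$ with count $N$, therefore satisfies
$$\Delta x\le\max_{x'\in\mathcal X}\bar\mu_{x'}-\bar\mu_x\le2r(N).$$
By the Cauchy–Schwarz inequality, these terms sum to at most $4\sqrt{2KT\ln(2KT^2)/m}$.

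The two failure events add at most $4$ to the expected regret. Since $Q\ge1$ and $C_T=O(\log^{3/2}(2mKT))$, the theorem follows. $\square$

## 5 Conclusion and Future Work

Under the conditions of Corollary 2, we have determined the minimax Pareto regret of finite-armed MOGLB with independent objectives, up to logarithmic factors. In the worst case over links with slopes in $[\kappa,L]$, additional objectives start to help only when $m$ exceeds roughly $K\kappa^2/(dL^2)$.

Three questions remain. We have not optimized the constants or the logarithmic exponents in (1) and (4). For exponentially large arm sets and many objectives, our results leave the dependence on the dimension between $\sqrt d$ and $d$. Finally, our lower bound uses a link of large curvature, so it does not settle the rate for the logit or probit model.
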